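\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\Spp}{\mathbb{S}_{++}^d}
\newcommand{\Sp}{\mathbb{S}_{+}^d}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ss}{\Sigma_\star}
\newcommand{\Rs}{R_\star}
\newcommand{\mm}{\mathsf{m}}

\begin{document}

\begin{center}
{\bf\LARGE Barycenter Computation without Spectral Safeguards: Global Dimension-Free Rates for Semi-Unbalanced and Wasserstein Barycenters of Gaussians\par}
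\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Semi-Unbalanced Optimal Transport (SUOT)-based barycenter of $n$ centered Gaussians whose covariances have eigenvalues in $[a,b]$. The Kullback--Leibler penalty $\tau$ ranges over $(0,\infty]$, and $\tau=\infty$ gives the Wasserstein barycenter. Let $\kappa=b/a$. We prove a Polyak--{\L}ojasiewicz inequality on the entire Bures--Wasserstein manifold with constant at most $9(\kappa+4b/\tau)$. Consequently, geodesic gradient descent converges at a dimension-free linear rate from every starting point and for every step size in $(0,1]$. This removes the assumption of Nguyen et al.\ that the iterates stay well conditioned. For $\tau=\infty$ it shows that the classical fixed-point iteration needs $O(\kappa\log(1/\epsilon))$ steps. Earlier bounds for that iteration were exponential in the dimension, and the best dimension-free bound, $\kappa^{3/2}\log(1/\epsilon)$, required a projection. Two-dimensional examples show that our per-step rate is optimal up to an absolute constant when $\tau\ge b$, and up to a logarithm for every $\tau$. Finally, we give a mirror descent method with the same cost per step and contraction factor at most $1-\kappa^{-1/2}$, uniformly in $\tau$.
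\end{abstract}

\section{Introduction}

The Wasserstein barycenter \cite{agueh} is a standard way to average probability distributions. For Gaussian data it is usually computed by the fixed-point iteration of \'Alvarez-Esteban et al.\ \cite{alvarez}, which is gradient descent with unit step on the Bures--Wasserstein manifold. To reduce the influence of contaminated inputs, Nguyen, Le, Nguyen, Pham and Ho \cite{nguyen} allow each input to move at a Kullback--Leibler (KL) cost. They call the result the SUOT-based barycenter. Their main theorem states a dimension-free linear rate for geodesic gradient descent, \emph{assuming} that every iterate has its eigenvalues in a fixed interval $[1/\rho,\rho]$.

This assumption is the central difficulty, even without the KL relaxation, because a unit step can push the smallest eigenvalue below those of all the data \cite{altschuler,afham}. Three remedies are known for the Wasserstein barycenter. One can control the determinant instead, at a price exponential in the dimension \cite{chewi}. One can shorten the step to order $1/\kappa$, where $\kappa$ is the condition number of the data, which gives $O(\kappa^{5/2}\log(1/\epsilon))$ iterations \cite{altschuler}. Or one can clip the eigenvalues after each step, which gives $\kappa^{3/2}\log(1/\epsilon)$ iterations \cite{afham}. The last paper leaves open whether the unmodified iteration has a dimension-free rate. We show that it does, and that no control of the iterates is needed.

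\vspace{0.3em}\noindent
\textbf{Contributions.} Suppose that the data covariances have eigenvalues in $[a,b]$, and let $\kappa=b/a$.
\begin{enumerate}
\item We prove a Polyak--{\L}ojasiewicz (PL) inequality at \emph{every} positive definite matrix (Theorem~\ref{thm:pl}). Its constant is at most $9K$, where
\[
K=\Big(1+\frac{\tau}{2a}\Big)\log\Big(1+\frac{2b}{\tau}\Big)+\frac{2b}{\tau}\ \le\ \kappa+\frac{4b}{\tau},
\qquad K=\kappa\ \text{ if }\tau=\infty .
\]
Hence unit-step gradient descent contracts the optimality gap by $1-1/(9K)$ at every step, from any starting point. Below an explicit gap, the factor is at most $1-1/(5\sqrt\kappa+10b/\tau)$ (Theorem~\ref{thm:gd}).
\item We give a mirror descent method with a closed-form step. It reaches relative accuracy $\epsilon$ in $\lceil\chi\log(\chi/\epsilon)\rceil$ iterations, where $\chi\le\min\{\sqrt\kappa,\,1+\tau/(2a)\}$ (Theorem~\ref{thm:md}).
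\item We prove lower bounds for gradient descent (Theorem~\ref{thm:lower}). The constant $K$ is optimal up to a factor $O(1+\log(1+2b/\tau))$. For the Wasserstein barycenter, both the per-step order $\kappa$ and the asymptotic order $\sqrt\kappa$ are optimal.
\end{enumerate}
\textbf{Organization.} Section~\ref{sec:background} fixes notation and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:main} states the convergence results and Section~\ref{sec:examples} the lower bounds. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the supplementary material.

\section{Background}\label{sec:background}

\textbf{Notations.} We write $\mathbb S^d$, $\Sp$ and $\Spp$ for the symmetric, positive semidefinite and positive definite $d\times d$ matrices. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. The symbol $\preceq$ denotes the Loewner order, both for matrices and for self-adjoint operators on $\mathbb S^d$. We use that the square root preserves this order and that inversion reverses it \cite{bhatia}. Scalar functions act on symmetric matrices through their eigenvalues. The symbols $\nabla$ and $\nabla^2$ denote Euclidean derivatives, and
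\[
\B_f(\Sigma',\Sigma)=f(\Sigma')-f(\Sigma)-\langle\nabla f(\Sigma),\Sigma'-\Sigma\rangle
\]
is the Bregman divergence of $f$. A centered Gaussian is identified with its covariance.

\subsection{Wasserstein distance}
For square matrices $Y,Z$, the coupling $(Y\xi,Z\xi)$ with $\xi\sim\mathcal N(0,\Id)$ gives
\begin{equation}\label{eq:coupling}
W_2^2(YY^\top,ZZ^\top)\le\|Y-Z\|_F^2 .
\end{equation}
We also use the following facts from \cite{bjl}. The distance $W_2$ is continuous on $\Sp\times\Sp$. For $\Sigma,X\in\Spp$, the optimal map $U=\Sigma^{-1/2}(\Sigma^{1/2}X\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$ is the unique $U\in\Spp$ with $U\Sigma U=X$, and
\begin{equation}\label{eq:w2}
W_2^2(X,\Sigma)=\|(U-\Id)\Sigma^{1/2}\|_F^2,\qquad \nabla_\Sigma W_2^2(X,\Sigma)=\Id-U .
\end{equation}

\subsection{Riemannian Gradient Descent}
The tangent space of the Bures--Wasserstein manifold at $\Sigma\in\Spp$ is $\mathbb S^d$, with norm $\|V\|_\Sigma^2=\tr(V\Sigma V)$ and exponential map $\mathsf{Exp}_\Sigma(V)=(\Id+V)\Sigma(\Id+V)$. The Riemannian gradient of $f/2$ is then the matrix $\nabla f$. As in \cite{chewi,altschuler}, step sizes refer to half the squared distance, so a step of size $\eta$ is $\Sigma\mapsto\mathsf{Exp}_\Sigma(-\eta\nabla f(\Sigma))$.

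\section{The SUOT-based Barycenter Problem}\label{sec:problem}

Unbalanced transport \cite{liero} replaces marginal constraints by penalties. When only the data marginal is relaxed, the cost between probability measures $\alpha$ and $\beta$ is $\inf_\xi\{W_2^2(\xi,\beta)+\tau\KL(\xi\|\alpha)\}$. For centered Gaussian data, the relaxed marginals and the barycenter may be taken to be centered Gaussians \cite[Theorems 1 and 2]{nguyen}. We therefore work with the matrix problem. Put $\theta=2/\tau$. For $A\in\Spp$ and $\Sigma\in\Sp$, let
\begin{equation}\label{eq:F}
F_A(\Sigma)=\inf_{X\in\Spp}\big\{W_2^2(X,\Sigma)+\tau\KL(X\|A)\big\},
\end{equation}
where $\tau\KL(X\|A)=\theta^{-1}[\tr(A^{-1}X)-\log\det(A^{-1}X)-d]$. For $\tau=\infty$ we set $\theta=0$, force $X=A$ and omit the KL term, so that $F_A=W_2^2(A,\cdot)$.

Given weights $w_i>0$ with sum one, the barycenter minimizes
\[
L(\Sigma)=\sum_{i=1}^n w_iF_{A_i}(\Sigma)
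\]
over $\Spp$. The constants $0<a\le b$ are any numbers such that
\begin{equation}\label{eq:data}
a\,\Id\preceq A_i\preceq b\,\Id\qquad(i=1,\dots,n).
\end{equation}
Our rates are expressed through
\[
\kappa=\frac ba,\qquad a_\tau=\frac1{1/a+\theta},\qquad b_\tau=\frac1{1/b+\theta},\qquad\kappa_\tau=\frac{b_\tau}{a_\tau},\qquad
\Lambda=\frac{\log(1+\theta b)}{\theta a_\tau},
\]
with $\Lambda=\kappa$ if $\theta=0$, and through the three constants
\begin{equation}\label{eq:constants}
K=\Lambda+\theta b,\qquad M=\chi+\theta b,\qquad \chi=\text{the positive root of }\ \chi^2+\theta b\,\chi=\kappa+\theta b .
\end{equation}
For the Wasserstein barycenter, $K=\kappa$ and $M=\chi=\sqrt\kappa$. In general $\chi\ge1$, so $\chi^2\le\kappa$ and $\chi=(\kappa+\theta b)/(\chi+\theta b)\le\kappa_\tau$. Together with $x/(1+x)\le\log(1+x)\le x$, this gives
\begin{equation}\label{eq:relations}
\begin{gathered}
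\chi\le\min\Big\{\sqrt\kappa,\ 1+\frac\tau{2a}\Big\},\qquad M\chi=\frac b{a_\tau},\qquad \chi\le M\le\kappa_\tau+\theta b\le K,\\
K\le\min\big\{\kappa+2\theta b,\ (\kappa_\tau+\theta b)(1+\log(1+\theta b))\big\}.
\end{gathered}
\end{equation}

\section{Global Convergence on Centered Gaussians}\label{sec:main}

Section~\ref{sec:closed} compares the curvature of $L$ with that of two isotropic problems. Section~\ref{sec:gd} uses the lower comparison to analyze gradient descent. Section~\ref{sec:md} uses both comparisons to build a faster method.

\subsection{The SUOT Cost has a Closed-Form Inverse Hessian}\label{sec:closed}

\begin{proposition}\label{prop:closed}
Let $A,\Sigma\in\Spp$ and $C=A^{-1}+\theta\,\Id$. The equation
\begin{equation}\label{eq:riccati}
S\Sigma^{-1}S+\theta S=C
\end{equation}
has exactly one solution in $\Spp$, namely
\begin{equation}\label{eq:S}
S=\Sigma^{1/2}\Big[\Big(\Sigma^{-1/2}C\Sigma^{-1/2}+\tfrac{\theta^2}4\Id\Big)^{1/2}-\tfrac\theta2\Id\Big]\Sigma^{1/2}.
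\end{equation}
Write $T=T_A(\Sigma)=S^{-1}$. The infimum in \eqref{eq:F} is attained exactly at $X=T\Sigma T$, and
\[
\nabla F_A(\Sigma)=\Id-T,\qquad\nabla^2F_A(\Sigma)=\J_{\Sigma,S}^{-1},\qquad\text{where }\ \J_{\Sigma,S}[V]=\Sigma VS+SV\Sigma+\theta\,\Sigma V\Sigma .
\]
\end{proposition}

The minimizer $X$ is known \cite[Theorem 2]{nguyen}, and \eqref{eq:riccati} is the one-sided form of a Riccati equation of Yang and Zhang \cite{yz1,yz2}. What we need is the Hessian formula, because it is monotone in the data.

For $c>0$ we have $T_{c\Id}(\Sigma)=t_c(\Sigma)$, where $t_c=1/s_c$ and $s_c(\sigma)$ is the positive root of
\begin{equation}\label{eq:scalar}
s^2/\sigma+\theta s=1/c+\theta .
\end{equation}
The function $t_c$ is strictly decreasing, $t_c(c)=1$, and $s_a(b)=\chi$.

\begin{proposition}\label{prop:compare}
Let $\overline T(\Sigma)=\sum_iw_iT_{A_i}(\Sigma)$. For every $\Sigma\in\Spp$,
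\[
t_a(\Sigma)\preceq\overline T(\Sigma)\preceq t_b(\Sigma),\qquad
0\prec\nabla^2F_{a\Id}(\Sigma)\preceq\nabla^2L(\Sigma)\preceq\nabla^2F_{b\Id}(\Sigma).
\]
Moreover, $L$ has a unique minimizer $\Ss$ in $\Spp$, and $a\,\Id\preceq\Ss\preceq b\,\Id$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:closed}. From now on we write
\[
G(\Sigma)=\overline T(\Sigma)-\Id=-\nabla L(\Sigma),\qquad\D(\Sigma)=L(\Sigma)-L(\Ss).
\]

\subsection{Exact Geodesic Gradient Descent from Any Starting Point}\label{sec:gd}

\begin{theorem}[Global PL inequality]\label{thm:pl}
For every $\tau\in(0,\infty]$ and every $\Sigma\in\Spp$,
\[
\D(\Sigma)\le\Gamma\,\|G(\Sigma)\|_\Sigma^2,\qquad\text{where }\ \Gamma=\big(\sqrt M+\sqrt{K+3M}\big)^2\le9K .
\]
If $\D(\Sigma)\le5b/\chi$, then also $\D(\Sigma)\le5M\,\|G(\Sigma)\|_\Sigma^2$.
\end{theorem}

The proof is in Appendix~\ref{app:pl}. Its idea is easiest to see for $\tau=\infty$. The obstacle to a PL inequality is the positive part of $G$, which makes $L$ geodesically nonconvex. By Proposition~\ref{prop:compare}, the curvature of $L$ compensates for it up to the level $\sqrt a\,\Sigma^{-1/2}$. Each positive eigenvalue of $G-\sqrt a\,\Sigma^{-1/2}$ contributes at least $a$ to $\|G\|_\Sigma^2$, however close $\Sigma$ is to being singular. Removing the corresponding direction from $\Ss$ raises the objective by at most $b$. The ratio of these two quantities is $\kappa$.

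\begin{algorithm}[t]
\caption{Exact Geodesic Gradient Descent}\label{alg:gd}
\begin{algorithmic}
\Require $(A_i,w_i)_{i=1}^n$, $\tau$, starting point $\Sigma^{(0)}\in\Spp$, step size $\eta$
\For{$k=0,1,2,\dots$}
\State $G^{(k)}=\sum_iw_iT_{A_i}(\Sigma^{(k)})-\Id$ \Comment{by \eqref{eq:S}}
\State $\Sigma^{(k+1)}=(\Id+\eta G^{(k)})\,\Sigma^{(k)}\,(\Id+\eta G^{(k)})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gd}
Let $\tau\in(0,\infty]$, $\eta\in(0,1]$ and $\Sigma^{(0)}\in\Spp$. The iterates of Algorithm~\ref{alg:gd} are positive definite, and for all $k\ge0$,
\[
\D(\Sigma^{(k+1)})\le\Big(1-\frac{\eta(2-\eta)}\Gamma\Big)\D(\Sigma^{(k)}).
\]
In particular,
\[
\frac1MW_2^2(\Sigma^{(k)},\Ss)\le\D(\Sigma^{(k)})\le\Big(1-\frac{\eta(2-\eta)}{9K}\Big)^k\D(\Sigma^{(0)}).
\]
If $\D(\Sigma^{(k_0)})\le5b/\chi$, then for all $k\ge k_0$,
\[
\D(\Sigma^{(k)})\le\Big(1-\frac{\eta(2-\eta)}{5M}\Big)^{k-k_0}\D(\Sigma^{(k_0)}).
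\]
The same bounds hold for $\eta\in(1,2)$ as long as the iterates are nonsingular.
\end{theorem}

The proof is in Appendix~\ref{app:gd}.

\vspace{0.3em}\noindent
\textbf{Remark 1 (algorithms covered).} For $\eta=1$ the update is $\Sigma\mapsto\overline T\Sigma\overline T$, and $\overline T$ is the average of the optimal maps from $\Sigma$ to the relaxed marginals. This is the Hybrid algorithm of \cite{nguyen}, for which \cite[Theorem 6]{nguyen} states convergence without a rate, again assuming well-conditioned iterates. For $\eta=1$ and $\tau=\infty$ it is the fixed-point iteration of \cite{alvarez}. That iteration therefore contracts the gap by $1-1/(9\kappa)$ at every step, and by $1-1/(5\sqrt\kappa)$ once the gap is at most $5\sqrt{ab}$.

\vspace{0.3em}\noindent
\textbf{Remark 2 (averaged constants).} The proofs of Theorems~\ref{thm:pl} and~\ref{thm:gd} use the numbers $a\le b$ only through two facts: $L-F_{a\Id}$ is convex, and $\Ss\preceq b\,\Id$. So one may take $b=\lambda_{\max}(\Ss)$, and an outlier with a very large covariance affects the rate only through its effect on the barycenter. For $\tau=\infty$ one may also take the constants used in \cite{afham},
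\[
a'=\Big(\sum_iw_i\sqrt{\lambda_{\min}(A_i)}\Big)^2,\qquad b'=\lambda_{\max}\Big(\sum_iw_iA_i\Big).
\]
Indeed, $\nabla^2F_{c\Id}=\sqrt c\,\nabla^2F_{\Id}$ in this case, so Proposition~\ref{prop:compare} applied to each $A_i$ shows that $L-F_{a'\Id}$ is convex. Also $\Ss\preceq\sum_iw_iA_i$ by \cite[Theorem 9]{bjl}.

\subsection{Mirror Descent for SUOT-based Barycenter}\label{sec:md}

Proposition~\ref{prop:compare} suggests using the isotropic cost $h=F_{b\Id}$ as a mirror map. The mirror step $\nabla h(\Sigma^+)=\nabla h(\Sigma)-\nabla L(\Sigma)$ reads $t_b(\Sigma^+)=t_b(\Sigma)-G(\Sigma)$, and \eqref{eq:scalar} inverts $t_b$ explicitly. This gives Algorithm~\ref{alg:md}. Like Algorithm~\ref{alg:gd}, it needs one gradient and a constant number of further matrix operations per step.

\begin{algorithm}[t]
\caption{SUOT Mirror Descent}\label{alg:md}
\begin{algorithmic}
\Require $(A_i,w_i)_{i=1}^n$, $\theta=2/\tau$, and $b$ with $A_i\preceq b\,\Id$ for all $i$
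\State $Z_0=\Id$, \ $\Sigma^{(0)}=b\,\Id$
\For{$k=0,1,2,\dots$}
\State $Z_{k+1}=Z_k+\Id-\sum_iw_iT_{A_i}(\Sigma^{(k)})$
\State $\Sigma^{(k+1)}=\big[(1/b+\theta)Z_{k+1}^2-\theta Z_{k+1}\big]^{-1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:md}
For every $\tau\in(0,\infty]$, Algorithm~\ref{alg:md} is well defined, and for all $k\ge1$,
\[
\D(\Sigma^{(k)})\le\chi\Big(1-\frac1\chi\Big)^k\D(\Sigma^{(0)}),\qquad\text{where }\ \chi\le\min\Big\{\sqrt\kappa,\ 1+\frac\tau{2a}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:md}. The algorithm does not need to know $a$. Its contraction factor tends to $0$ as $\tau\to0$, whereas that of gradient descent with $\eta\le1$ tends to $1$ by the next theorem.

\section{Worst-Case Examples}\label{sec:examples}

\begin{theorem}\label{thm:lower}
Fix $0<a\le b$ and consider Algorithm~\ref{alg:gd}.
\begin{enumerate}
\item For every $\tau\in(0,\infty]$ and $\eta\in(0,1]$, there are data satisfying \eqref{eq:data} with $d,n\le2$ and a starting point $\Sigma^{(0)}\ne\Ss$ such that
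\[
\D(\Sigma^{(1)})\ge\Big(1-\frac{2^{15}\,\eta}{\kappa_\tau+\theta b}\Big)\D(\Sigma^{(0)}).
\]
\item For $\tau=\infty$ and $\eta=1$, there are data satisfying \eqref{eq:data} with $d=n=2$ and a starting point such that
\[
\liminf_{k\to\infty}\D(\Sigma^{(k)})^{1/k}\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^4\ge1-\frac8{\sqrt\kappa}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}; we have not optimized the constant $2^{15}$. By the first part and \eqref{eq:relations}, the constant $\Gamma$ in Theorem~\ref{thm:pl} and in the per-step bound of Theorem~\ref{thm:gd} is optimal up to a factor $O(1+\log(1+2b/\tau))$. This factor is an absolute constant when $\tau\ge b$. By the second part, the order $\sqrt\kappa$ of the second phase is optimal for the fixed-point iteration.

\section{Related work}\label{sec:related}

The result we improve is \cite[Theorem 5]{nguyen}. It assumes that all iterates have eigenvalues in $[1/\rho,\rho]$ and states the factor
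\[
1-\frac{8\tau^2\eta(1-\eta/2)}{\rho(\rho^2+2\tau\rho)^{3/2}} .
\]
This expression does not involve the data and is negative for large $\tau$, so we compare at fixed $\tau$, with the data also in $[1/\rho,\rho]$. It then corresponds to order $\rho^4\log(1/\epsilon)$ iterations for large $\rho$. Theorem~\ref{thm:gd} gives order $\rho\log\rho\,\log(1/\epsilon)$ with no assumption on the iterates. We derive the gradient afresh because the formula printed in \cite[Theorem 4]{nguyen} does not vanish at the minimizer (take $d=1$, $\tau=2$ and both variances equal to $1$). Algorithm~\ref{alg:gd} uses the exact gradient, as does the convergence argument of that paper. For the different problem in which both marginals are relaxed, Yang and Zhang \cite{yz2} prove that a majorization--minimization scheme converges to a stationary point, with a local linear rate.

Table~\ref{tab} summarizes the case $\tau=\infty$. Combining a descent lemma with a PL inequality on this manifold is due to Chewi et al.\ \cite{chewi}. The PL inequalities of \cite{chewi,altschuler,afham} require a lower bound on the eigenvalues of the current point, and the recent analysis of Sra \cite{sra} also uses a dimension-dependent bound of this kind. The closest result is that of Afham \cite{afham}, whose projected method has the factor $1-\kappa^{-3/2}$. Ours is $1-1/\Gamma$ without projection, where $\Gamma=(\kappa^{1/4}+\sqrt{\kappa+3\sqrt\kappa})^2=(1+o(1))\kappa$. We have $\Gamma<\kappa^{3/2}$ for all $\kappa\ge16$; for small $\kappa$ the constant of \cite{afham} is the smaller one.

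\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Source & Method & Order of iterations, relative gap $\epsilon$\\
\midrule
Chewi et al.\ \cite{chewi} & unit step & exponential in $d$ in the worst case\\
Altschuler et al.\ \cite{altschuler} & step $1/(2\kappa)$ & $\kappa^{5/2}\log(1/\epsilon)$\\
Afham \cite{afham} & unit step and projection & $\kappa^{3/2}\log(1/\epsilon)$\\
Theorem~\ref{thm:gd} & unit step, any starting point & $\kappa\log(1/\epsilon)$\\
Theorem~\ref{thm:md} & mirror descent & $\kappa^{1/2}\log(\kappa/\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Global guarantees for the Wasserstein barycenter of Gaussians.}\label{tab}
\end{table}

Several of our tools are classical. Bhatia, Jain and Lim \cite{bjl2} bound the Hessian of the balanced objective by constants on a spectral interval, and Proposition~\ref{prop:compare} is a pointwise counterpart of their bounds. The comparison matrix in the proof of Theorem~\ref{thm:pl} is a shorted operator \cite{anderson}. Once the mirror map and the Hessian bounds are in place, Theorem~\ref{thm:md} follows from the relative smoothness argument of \cite{bbt,lfn}.

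\section{Conclusion}\label{sec:conclusion}

Geodesic gradient descent for SUOT-based and Wasserstein barycenters of Gaussians has a dimension-free linear rate with no assumption on its iterates, no short steps and no projection. A mirror step lowers the dependence on the condition number to $\sqrt\kappa$. Three questions remain. Our upper and lower bounds on the PL constant can differ by a logarithm when $\tau\ll b$. The lower bound of order $\kappa$ concerns a single step, and we do not know whether the slow phase of gradient descent can last for order $\kappa$ steps. Finally, we do not claim that $\sqrt\kappa$ is optimal among all first-order methods.

\newpage
\appendix
\begin{center}
\textbf{\Large Supplementary Materials}
\end{center}

\noindent
Appendix~\ref{app:closed} proves the closed forms and the Hessian comparison. Appendix~\ref{app:pl} proves the PL inequality. Appendix~\ref{app:conv} derives the two convergence theorems, and Appendix~\ref{app:lower} constructs the examples.

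\section{Proofs for Propositions~\ref{prop:closed} and~\ref{prop:compare}}\label{app:closed}

\subsection{Proof for Proposition~\ref{prop:closed}}
\begin{proof}
With $S_0=\Sigma^{-1/2}S\Sigma^{-1/2}$, equation \eqref{eq:riccati} becomes
\[
\big(S_0+\tfrac\theta2\Id\big)^2=\Sigma^{-1/2}C\Sigma^{-1/2}+\tfrac{\theta^2}4\Id .
\]
Its only positive definite solution gives \eqref{eq:S}, which is smooth in $\Sigma$. Multiplying \eqref{eq:riccati} by $T\Sigma$ on the right, or by $T$ on both sides, gives
\begin{equation}\label{eq:identities}
CT\Sigma=S+\theta\Sigma,\qquad TCT=\Sigma^{-1}+\theta T .
\end{equation}

\noindent\textbf{Minimizer and gradient.} If $\theta=0$, then \eqref{eq:riccati} says $T\Sigma T=A$, and \eqref{eq:w2} gives the gradient. Let $\theta>0$, and write $X=U\Sigma U$ with $U\in\Spp$. By \eqref{eq:w2}, the objective in \eqref{eq:F} equals
\[
\Psi(U,\Sigma)=\tr\Sigma-2\tr(U\Sigma)+\theta^{-1}\big[\tr(CU\Sigma U)-2\log\det U-\log\det\Sigma+\log\det A-d\big].
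\]
This is strictly convex in $U$. Its gradient in $U$ is $-2\Sigma+\theta^{-1}(CU\Sigma+\Sigma UC-2U^{-1})$, which vanishes at $U=T$ by \eqref{eq:identities}. So $T$ is the unique minimizer. By the chain rule and \eqref{eq:identities},
\[
\nabla F_A(\Sigma)=\nabla_\Sigma\Psi(U,\Sigma)\big|_{U=T}=\Id-2T+\theta^{-1}(TCT-\Sigma^{-1})=\Id-T .
\]

\noindent\textbf{Hessian.} Let $\theta\ge0$, and let a dot denote the derivative in a direction $\dot\Sigma\in\mathbb S^d$. Put $V=\nabla^2F_A(\Sigma)[\dot\Sigma]=-\dot T$, so that $\dot S=SVS$. Differentiating \eqref{eq:riccati} gives
\[
SVS\Sigma^{-1}S+S\Sigma^{-1}SVS+\theta SVS=S\Sigma^{-1}\dot\Sigma\,\Sigma^{-1}S .
\]
Multiplying by $\Sigma T$ on the left and by $T\Sigma$ on the right yields $\J_{\Sigma,S}[V]=\dot\Sigma$. The operator $\J_{\Sigma,S}$ is self-adjoint on $\mathbb S^d$. It is positive definite, hence invertible, because
\begin{equation}\label{eq:form}
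\langle V,\J_{\Sigma,S}[V]\rangle=2\tr(S\,V\Sigma V)+\theta\,\|\Sigma^{1/2}V\Sigma^{1/2}\|_F^2 .
\end{equation}
This proves the Hessian formula.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:compare}}
\begin{proof}
Let $A\preceq A'$, and let $S,S'$ be the corresponding matrices \eqref{eq:S} at the same $\Sigma$. Monotonicity of the square root gives $S\succeq S'$. Hence $T_A(\Sigma)\preceq T_{A'}(\Sigma)$. By \eqref{eq:form} we also have $\J_{\Sigma,S}\succeq\J_{\Sigma,S'}\succ0$, so $0\prec\nabla^2F_A(\Sigma)\preceq\nabla^2F_{A'}(\Sigma)$. Applying this to \eqref{eq:data} and averaging proves the two chains of inequalities.

Let $\Sigma$ minimize $L$ on the compact set $\{\frac a2\Id\preceq\Sigma\preceq2b\,\Id\}$, and let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\sigma$. If $\sigma<a$, the direction $vv^\top$ is feasible, and the derivative of $L$ along it is $1-v^\top\overline Tv\le1-t_a(\sigma)<0$. If $\sigma>b$, the direction $-vv^\top$ is feasible, and the derivative is at most $t_b(\sigma)-1<0$. Both cases contradict minimality. So $a\,\Id\preceq\Sigma\preceq b\,\Id$, and $\Sigma$ is an interior point with $\nabla L(\Sigma)=0$. By strict convexity it is the unique minimizer on $\Spp$.
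\end{proof}

\section{Proof for Theorem~\ref{thm:pl}}\label{app:pl}

We need three lemmas. Write $\Rs=\Ss^{1/2}$ and define
\[
m(\sigma)=t_a(\sigma)-\theta a_\tau\qquad(\sigma>0).
\]
For $\tau=\infty$ this is $m(\sigma)=\sqrt{a/\sigma}$.

\begin{lemma}\label{lem:scalar}
The function $m$ is positive and decreasing, $m(b)=1/M$, and $\sigma\mapsto\sigma m(\sigma)^2$ is nonincreasing. For all $\sigma,\mu>0$,
\begin{equation}\label{eq:cost}
\sigma\,(\mu+m(\sigma))^2\ge\min\{a_\tau,\ \tau\mu\}.
\end{equation}
\end{lemma}
\begin{proof}
Multiplying \eqref{eq:scalar} with $c=a$ by $a_\tau\sigma t_a^2$ gives
\[
\sigma\,m\,t_a=a_\tau,\qquad\text{that is,}\qquad\sigma\,m\,(m+\theta a_\tau)=a_\tau .
\]
So $m>0$, and $m(b)=a_\tau\chi/b=1/M$ by \eqref{eq:relations}. Since $t_a$ decreases, so does $m$. Therefore $\sigma m^2=a_\tau m/(m+\theta a_\tau)$ is nonincreasing. Finally,
\[
\sigma(\mu+m)^2\ge\sigma m(m+2\mu)=a_\tau\,\frac{m+2\mu}{m+\theta a_\tau}.
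\]
The last fraction is at least $1$ if $2\mu\ge\theta a_\tau$, and at least $2\mu/(\theta a_\tau)=\tau\mu/a_\tau$ otherwise.
\end{proof}

The next lemma strengthens the convexity inequality by a term that is large where $\Sigma$ is small. Its consequence \eqref{eq:growth} is a variance inequality of the type used in \cite{chewi}.

\begin{lemma}\label{lem:curv}
Let $\Sigma\in\Spp$, $\Sigma'\in\Sp$ and $E=\Sigma'^{1/2}-\Sigma^{1/2}$. Then
\begin{equation}\label{eq:curv}
L(\Sigma)-L(\Sigma')\le\langle G(\Sigma),\Sigma'-\Sigma\rangle-\tr\big(E\,m(\Sigma)\,E\big).
\end{equation}
In particular, for every $\Sigma\in\Spp$,
\begin{equation}\label{eq:growth}
W_2^2(\Sigma,\Ss)\le\|\Sigma^{1/2}-\Rs\|_F^2\le M\,\D(\Sigma).
\end{equation}
\end{lemma}
\begin{proof}
Each $F_{A_i}$ is an infimum of continuous functions on $\Sp$, so $L(\Sigma')\ge\limsup_{\epsilon\downarrow0}L(\Sigma'+\epsilon\Id)$. It therefore suffices to prove \eqref{eq:curv} for $\Sigma'\in\Spp$. Since $L-F_{a\Id}$ is convex, we have $\B_L\ge\B_{F_{a\Id}}$. It remains to show that $\B_{F_{a\Id}}(\Sigma',\Sigma)\ge\tr(E\,m(\Sigma)E)$.

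Let $f$ be a primitive of $1-t_a$. By Proposition~\ref{prop:closed}, $F_{a\Id}(\Sigma)$ and $\tr f(\Sigma)$ have the same gradient, so they differ by a constant. For $x,y>0$,
\begin{align*}
\B_f(y^2,x^2)&=\int_x^y2u\,\big(m(x^2)-m(u^2)\big)\,du\\
&=m(x^2)(y-x)^2+2\int_x^y\big(x\,m(x^2)-u\,m(u^2)\big)\,du\ \ge\ m(x^2)(y-x)^2 .
\end{align*}
The last integral is nonnegative for either order of $x$ and $y$, because $u\mapsto u\,m(u^2)$ is nonincreasing.

We pass to matrices as in the proof of Klein's inequality. Take spectral decompositions $\Sigma=\sum_jx_j^2p_jp_j^\top$ and $\Sigma'=\sum_ly_l^2q_lq_l^\top$. The numbers $(p_j^\top q_l)^2$ sum to one over either index, and $q_l^\top Ep_j=(y_l-x_j)\,q_l^\top p_j$. Hence
\[
\B_{F_{a\Id}}(\Sigma',\Sigma)=\sum_{j,l}(p_j^\top q_l)^2\,\B_f(y_l^2,x_j^2)\ge\sum_jm(x_j^2)\,\|Ep_j\|^2=\tr\big(E\,m(\Sigma)E\big).
\]
This proves \eqref{eq:curv}. For \eqref{eq:growth}, use \eqref{eq:coupling}, and apply \eqref{eq:curv} at the base point $\Ss$, where $G(\Ss)=0$ and $m(\Ss)\succeq m(b)\Id=\Id/M$.
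\end{proof}

The third lemma bounds the cost of removing $r$ directions from the barycenter.

\begin{lemma}\label{lem:short}
Let $Q$ be an orthogonal projection of rank $r$, and let $\Sigma'=\Rs(\Id-Q)\Rs$. Then
\[
L(\Sigma')-L(\Ss)\le r\Lambda a_\tau,\qquad\|\Sigma'^{1/2}-\Rs\|_F^2\le rb .
\]
\end{lemma}
\begin{proof}
Put $\Delta=\Ss-\Sigma'=\Rs Q\Rs$. Then $\tr\Delta\le rb$ and $\tr(\Ss^{-1}\Delta)=r$. Since $\Rs\succeq\Sigma'^{1/2}$, we have $\tr(\Rs\Sigma'^{1/2})\ge\tr\Sigma'$. Expanding the square gives $\|\Sigma'^{1/2}-\Rs\|_F^2\le\tr\Delta\le rb$.

For the first bound, let $P_i=T_{A_i}(\Ss)$, so that $\sum_iw_iP_i=\Id$. The optimal relaxed marginals at $\Ss$ are $X_i^\star=P_i\Ss P_i$. Put $s=1/(1+\theta b)$ and
\[
Y=\Rs(\Id-Q),\qquad Y_i=P_i\Rs(\Id-Q+\sqrt s\,Q),\qquad X_i=Y_iY_i^\top=X_i^\star+(s-1)P_i\Delta P_i .
\]
We use $X_i$ as a competitor in the definition of $F_{A_i}(\Sigma')$. We have $YY^\top=\Sigma'$, and
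\[
Y_i-Y=(P_i-\Id)\Rs(\Id-Q)+\sqrt s\,P_i\Rs Q
\]
is a sum of two orthogonal terms. So \eqref{eq:coupling} and \eqref{eq:w2} give
\begin{equation}\label{eq:dW}
W_2^2(X_i,\Sigma')-W_2^2(X_i^\star,\Ss)\le\tr\big[\big(sP_i^2-(P_i-\Id)^2\big)\Delta\big].
\end{equation}

If $\theta=0$, then $s=1$ and $X_i=A_i$. The right side of \eqref{eq:dW} is $\tr[(2P_i-\Id)\Delta]$, whose average is $\tr\Delta\le rb=r\Lambda a_\tau$.

If $\theta>0$, then $\det X_i=s^r\det X_i^\star$, and \eqref{eq:identities} gives $P_iA_i^{-1}P_i=\Ss^{-1}+\theta(P_i-P_i^2)$. Therefore
\[
\tau\KL(X_i\|A_i)-\tau\KL(X_i^\star\|A_i)=\frac r\theta(s-1-\log s)+(s-1)\tr\big[(P_i-P_i^2)\Delta\big].
\]
When we add this to \eqref{eq:dW}, the terms in $P_i^2$ cancel:
\[
F_{A_i}(\Sigma')-F_{A_i}(\Ss)\le\tr\big[\big((1+s)P_i-\Id\big)\Delta\big]+\frac r\theta(s-1-\log s).
\]
The trace terms average to $s\tr\Delta\le srb$. Since $sb+(s-1)/\theta=0$, we obtain $L(\Sigma')-L(\Ss)\le r\log(1+\theta b)/\theta=r\Lambda a_\tau$.
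\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Fix $\Sigma\in\Spp$. Write $R=\Sigma^{1/2}$, $G=G(\Sigma)$, $\mm=m(\Sigma)$, $D=\D(\Sigma)$ and $g=\|G\|_\Sigma=\|RG\|_F$.

\vspace{0.3em}\noindent\textbf{Splitting the gradient.}
Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $G-\mm$, with eigenvalues $\mu_1,\dots,\mu_d$. Put $g_j=\|RGv_j\|$, so that $\sum_jg_j^2=g^2$. We have $Gv_j=(\mu_j\Id+\mm)v_j$, and $\mm$ commutes with $\Sigma$. Hence
\[
g_j^2=v_j^\top\,\Sigma\,(\mu_j\Id+\mm)^2\,v_j .
\]
The matrix in the middle is a scalar function of $\Sigma$. By $m>0$ and \eqref{eq:cost},
\begin{equation}\label{eq:gj}
\mu_j>0\quad\Longrightarrow\quad g_j\ge\|R\,\mm\,v_j\|\quad\text{and}\quad g_j^2\ge\min\{a_\tau,\tau\mu_j\}.
\end{equation}
Define
\[
N=\sum_{j:\,\mu_j>0}\mu_jv_jv_j^\top\succeq0,\qquad H=G-N .
\]
Then $H-\mm=\sum_{j:\,\mu_j\le0}\mu_jv_jv_j^\top$. Also $Hv_j=Gv_j$ if $\mu_j\le0$, and $Hv_j=\mm v_j$ if $\mu_j>0$. With \eqref{eq:gj}, this gives
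\begin{equation}\label{eq:H}
H\preceq\mm,\qquad\|RH\|_F\le g .
\end{equation}

\noindent\textbf{The comparison matrix.}
Let $J=\{j:\mu_j>0,\ g_j^2\ge a_\tau\}$ and $r=|J|$. Then
\begin{equation}\label{eq:rank}
r\,a_\tau\le g^2 .
\end{equation}
If $\mu_j>0$ and $j\notin J$, then \eqref{eq:gj} forces $\tau<\infty$ and $\mu_j\le\theta g_j^2/2$. Let $Q$ be the orthogonal projection onto the $r$-dimensional span of $\{\Rs v_j:j\in J\}$, and let $\Sigma'=\Rs(\Id-Q)\Rs$. Then $\Sigma'v_j=0$ for $j\in J$, and $0\preceq\Sigma'\preceq b\,\Id$. Since $\langle N,\Sigma\rangle\ge0$,
\begin{equation}\label{eq:N}
\langle N,\Sigma'-\Sigma\rangle\le\sum_{j\notin J:\,\mu_j>0}\mu_j\,v_j^\top\Sigma'v_j\le\frac{\theta b}2\,g^2 .
\end{equation}

\noindent\textbf{Bounding the gap.}
Let $E=\Sigma'^{1/2}-R$, so that $\Sigma'-\Sigma=RE+ER+E^2$. By \eqref{eq:curv}, \eqref{eq:H} and \eqref{eq:N},
\begin{align*}
L(\Sigma)-L(\Sigma')&\le\langle N,\Sigma'-\Sigma\rangle+2\langle RH,E\rangle+\tr\big(E(H-\mm)E\big)\\
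&\le\frac{\theta b}2\,g^2+2g\,\|E\|_F .
\end{align*}
By \eqref{eq:growth} and Lemma~\ref{lem:short},
\[
\|E\|_F\le\|R-\Rs\|_F+\|\Rs-\Sigma'^{1/2}\|_F\le\sqrt{MD}+\sqrt{rb}.
\]
Adding the bound on $L(\Sigma')-L(\Ss)$ from Lemma~\ref{lem:short}, we arrive at
\begin{equation}\label{eq:master}
D\le2g\sqrt{MD}+\frac{\theta b}2\,g^2+2g\sqrt{rb}+r\Lambda a_\tau .
\end{equation}

\noindent\textbf{The global inequality.}
By \eqref{eq:rank} and \eqref{eq:relations}, $r\Lambda a_\tau\le\Lambda g^2$ and $rb\le M\chi g^2\le M^2g^2$. So \eqref{eq:master} gives $D\le2g\sqrt{MD}+(K+2M)g^2$, that is,
\[
\big(\sqrt D-\sqrt M\,g\big)^2\le(K+3M)\,g^2 .
\]
This proves $D\le\Gamma g^2$. Since $M\le K$, we have $\Gamma\le9K$.

\vspace{0.3em}\noindent\textbf{The inequality for small gaps.}
Suppose that $D\le5b/\chi=5Ma_\tau$. If $g^2\ge a_\tau$, then $D\le5Mg^2$ at once. Otherwise $r=0$ by \eqref{eq:rank}. Then \eqref{eq:master} and $2g\sqrt{MD}\le D/2+2Mg^2$ give $D\le(4M+\theta b)g^2\le5Mg^2$.
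\end{proof}

\section{Proofs for Theorems~\ref{thm:gd} and~\ref{thm:md}}\label{app:conv}

\subsection{Proof for Theorem~\ref{thm:gd}}\label{app:gd}
\begin{proof}
Let $\Sigma\in\Spp$, $R=\Sigma^{1/2}$, $G=G(\Sigma)$ and $\Sigma^+=(\Id+\eta G)\Sigma(\Id+\eta G)$. For $\eta\in(0,1]$, the matrix $\Id+\eta G=(1-\eta)\Id+\eta\overline T(\Sigma)$ is positive definite, and hence so is $\Sigma^+$.

We use the usual descent argument \cite{alvarez,chewi}, keeping the relaxed marginals fixed as in \cite{nguyen}. Let $T_i=T_{A_i}(\Sigma)$. The matrix $T_i\Sigma T_i$ is optimal for $F_{A_i}(\Sigma)$ and is a competitor for $F_{A_i}(\Sigma^+)$. The KL terms cancel, so \eqref{eq:coupling} and \eqref{eq:w2} give
\[
L(\Sigma^+)-L(\Sigma)\le\sum_iw_i\Big(\|(T_i-\Id-\eta G)R\|_F^2-\|(T_i-\Id)R\|_F^2\Big)=-\eta(2-\eta)\,\|G\|_\Sigma^2 .
\]
The equality uses $\sum_iw_i(T_i-\Id)=G$. This holds for all $\eta\in(0,2)$.

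The first part of Theorem~\ref{thm:pl} now gives the per-step bound, and \eqref{eq:growth} gives the bound on $W_2^2$. The gap is nonincreasing, so it stays at most $5b/\chi$ from step $k_0$ on. The second part of Theorem~\ref{thm:pl} then gives the last bound.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:md}}\label{app:md}
Let $h=F_{b\Id}$, and let $\Omega$ be the convex set $\{\Sigma:0\prec\Sigma\preceq b\,\Id\}$.

\begin{lemma}\label{lem:relative}
On $\Omega\times\Omega$ we have $\chi^{-1}\B_h\le\B_L\le\B_h$.
\end{lemma}
\begin{proof}
Let $0<\sigma\le b$ and $s=s_b(\sigma)$, so that $s\le1$. By \eqref{eq:scalar} and $\chi\ge1$,
\[
\frac{(\chi s)^2}\sigma+\theta\chi s=\frac{\chi^2}b+\theta\chi\big(\chi(1-s)+s\big)\ge\frac{\chi^2}b+\theta\chi=\frac1a+\theta .
\]
The left side of \eqref{eq:scalar} is increasing in $s$, so $s_a(\sigma)\le\chi s_b(\sigma)$. By \eqref{eq:form} and $\chi\ge1$, it follows that $\J_{\Sigma,s_a(\Sigma)}\preceq\chi\,\J_{\Sigma,s_b(\Sigma)}$ for $\Sigma\in\Omega$. Inverting and using Proposition~\ref{prop:compare},
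\[
\chi^{-1}\nabla^2h\preceq\nabla^2F_{a\Id}\preceq\nabla^2L\preceq\nabla^2h\qquad\text{on }\Omega .
\]
Integration along segments gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:md}]
\textbf{The iterates.} We show by induction that $\Sigma^{(k)}\in\Omega$ and $Z_k=t_b(\Sigma^{(k)})$. This holds for $k=0$ because $t_b(b)=1$. If it holds for $k$, then Proposition~\ref{prop:compare} gives
\[
Z_{k+1}=\Id+t_b(\Sigma^{(k)})-\overline T(\Sigma^{(k)})\succeq\Id .
\]
For $z\ge1$, the number $\sigma=[(1/b+\theta)z^2-\theta z]^{-1}$ lies in $(0,b]$, and $t_b(\sigma)=z$ by \eqref{eq:scalar}. This proves the claim for $k+1$. Since $\nabla h(\Sigma)=\Id-t_b(\Sigma)$, we obtain
\begin{equation}\label{eq:mirror}
\nabla h(\Sigma^{(k+1)})=\nabla h(\Sigma^{(k)})-\nabla L(\Sigma^{(k)}).
\end{equation}

\noindent\textbf{Contraction.} This step follows \cite{lfn}. Write $\Sigma=\Sigma^{(k)}$ and $\Sigma^+=\Sigma^{(k+1)}$. Then
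\begin{align*}
L(\Sigma^+)&\le L(\Sigma)+\langle\nabla L(\Sigma),\Sigma^+-\Sigma\rangle+\B_h(\Sigma^+,\Sigma)\\
&=L(\Sigma)+\langle\nabla L(\Sigma),\Ss-\Sigma\rangle+\B_h(\Ss,\Sigma)-\B_h(\Ss,\Sigma^+)\\
&\le L(\Ss)+(1-\chi^{-1})\,\B_h(\Ss,\Sigma)-\B_h(\Ss,\Sigma^+).
\end{align*}
The two inequalities are Lemma~\ref{lem:relative}. The equality follows from \eqref{eq:mirror} by expanding the three divergences. Since $\D\ge0$ and $\B_h\ge0$, induction gives $\D(\Sigma^{(k)})\le(1-\chi^{-1})^k\,\B_h(\Ss,b\,\Id)$ for $k\ge1$.

\vspace{0.3em}\noindent\textbf{The initial divergence.} Up to a constant, $h(\Sigma)=\tr\varphi(\Sigma)$ with $\varphi'=1-t_b$. Proposition~\ref{prop:closed} with $d=1$ gives $\varphi''(\sigma)=[2\sigma s_b(\sigma)+\theta\sigma^2]^{-1}$, which is decreasing. Hence, for $\sigma\le b$,
\[
\B_\varphi(\sigma,b)=\int_\sigma^b(u-\sigma)\varphi''(u)\,du\le\int_\sigma^b(b-u)\varphi''(u)\,du=\B_\varphi(b,\sigma).
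\]
Summing over the eigenvalues of $\Ss$ and using Lemma~\ref{lem:relative},
\[
\B_h(\Ss,b\,\Id)\le\B_h(b\,\Id,\Ss)\le\chi\,\B_L(b\,\Id,\Ss)=\chi\,\D(\Sigma^{(0)}).\qedhere
\]
\end{proof}

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of the first part]
We distinguish two cases.

\vspace{0.3em}\noindent\textbf{Case $\kappa_\tau\le\max\{3072,\theta b\}$.}
Take $d=n=1$ and $A_1=b$, so that $\Ss=b$. The update is $\sigma\mapsto(1+\eta(t_b(\sigma)-1))^2\sigma$. By Proposition~\ref{prop:closed}, $L''(b)=-t_b'(b)=1/(2b+\theta b^2)$. So the derivative of the update at $b$ is $1-2\eta/(2+\theta b)$, and as $\Sigma^{(0)}\to b$,
\[
\frac{\D(\Sigma^{(1)})}{\D(\Sigma^{(0)})}\longrightarrow\Big(1-\frac{2\eta}{2+\theta b}\Big)^2>1-\frac{4\eta}{2+\theta b}.
\]
In this case $\kappa_\tau+\theta b\le1536\,(2+\theta b)$. Hence the claim holds for every $\Sigma^{(0)}\neq b$ close enough to $b$.

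\vspace{0.3em}\noindent\textbf{Case $\kappa_\tau>\max\{3072,\theta b\}$.}
We choose the transport maps first and recover the data from \eqref{eq:riccati}. Let $u=32a_\tau$ and $v=b_\tau/16$, so that $v/u=\kappa_\tau/512\ge6$. Put
\[
\Sigma^{(0)}=\diag(u,v),\qquad T_\pm=\begin{pmatrix}3&\pm\sqrt2\\\pm\sqrt2&1\end{pmatrix},\qquad
C_\pm=T_\pm^{-1}(\Sigma^{(0)})^{-1}T_\pm^{-1}+\theta\,T_\pm^{-1}.
\]
The eigenvalues $2\pm\sqrt3$ of $T_+$ and $T_-$ lie in $[1/4,4]$. Also $\theta\le1/b_\tau\le1/(8a_\tau)$. Therefore
\[
\frac1{b_\tau}\Id=\frac1{16v}\Id\preceq C_\pm\preceq\Big(\frac{16}u+4\theta\Big)\Id\preceq\frac1{a_\tau}\Id .
\]
So the matrices $A_\pm=(C_\pm-\theta\,\Id)^{-1}$ satisfy \eqref{eq:data}. We give them equal weights.

By Proposition~\ref{prop:closed}, $T_{A_\pm}(\Sigma^{(0)})=T_\pm$. Thus $G(\Sigma^{(0)})=\diag(2,0)$ and $\Sigma^{(1)}=\diag((1+2\eta)^2u,v)$. By convexity,
\begin{equation}\label{eq:smallstep}
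L(\Sigma^{(0)})-L(\Sigma^{(1)})\le\langle G(\Sigma^{(0)}),\Sigma^{(1)}-\Sigma^{(0)}\rangle=8\eta(1+\eta)u\le16\eta u .
\end{equation}
To bound the gap from below, let
\[
Y_\pm=T_\pm(\Sigma^{(0)})^{1/2}=\begin{pmatrix}3\sqrt u&\pm\sqrt{2v}\\\pm\sqrt{2u}&\sqrt v\end{pmatrix},\qquad
Y'_\pm=\begin{pmatrix}0&\pm\sqrt{2v}\\\pm\sqrt{2u}&0\end{pmatrix}.
\]
The optimal relaxed marginals at $\Sigma^{(0)}$ are $X_\pm=Y_\pm Y_\pm^\top$, and $W_2^2(X_\pm,\Sigma^{(0)})=6u+2v$ by \eqref{eq:w2}. For both signs, $Y'_\pm(Y'_\pm)^\top$ equals $\Sigma':=\diag(2v,2u)$. So $W_2^2(X_\pm,\Sigma')\le9u+v$ by \eqref{eq:coupling}. Using $X_\pm$ as competitors at $\Sigma'$, we get
\[
\D(\Sigma^{(0)})\ge L(\Sigma^{(0)})-L(\Sigma')\ge v-3u\ge v/2 .
\]
Together with \eqref{eq:smallstep}, this gives
\[
1-\frac{\D(\Sigma^{(1)})}{\D(\Sigma^{(0)})}\le\frac{32\eta u}v=\frac{2^{14}\eta}{\kappa_\tau}\le\frac{2^{15}\eta}{\kappa_\tau+\theta b}.\qedhere
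\]
\end{proof}

\begin{proof}[Proof of the second part]
Take $A_1=\diag(a,b)$ and $A_2=\diag(b,a)$ with equal weights, and put $p=(a+b)/2$ and $q=\sqrt{ab}$. Let $\Sigma$ have eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues $x^2$ and $y^2$, where $x,y>0$. Then $\tr(A_i\Sigma)=p(x^2+y^2)$ and $\det(A_i\Sigma)=(qxy)^2$ for $i=1,2$.

By the Cayley--Hamilton theorem, every positive definite $2\times2$ matrix $X$ satisfies
\[
X^{1/2}=\frac{X+\sqrt{\det X}\,\Id}{(\tr X+2\sqrt{\det X})^{1/2}}.
\]
Applying this to $X=\Sigma^{1/2}A_i\Sigma^{1/2}$ gives
\[
\overline T(\Sigma)=\frac{p\,\Id+qxy\,\Sigma^{-1}}\nu,\qquad\nu=\big(p(x^2+y^2)+2qxy\big)^{1/2}.
\]
So the unit step preserves the eigenvectors and maps $(x,y)$ to $(px+qy,\ qx+py)/\nu$. We have $\overline T=\Id$ at $x=y=\sqrt{(p+q)/2}$, so $\Ss$ is a multiple of $\Id$.

Start from $x_0\ne y_0$. The ratio $(x_k-y_k)/(x_k+y_k)$ is multiplied at each step by
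\[
\gamma=\frac{p-q}{p+q}=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .
\]
By Theorem~\ref{thm:gd}, $x_k+y_k$ has a positive limit. By \eqref{eq:growth}, $\D(\Sigma^{(k)})\ge(x_k-y_k)^2/(2M)$. Hence $\liminf_k\D(\Sigma^{(k)})^{1/k}\ge\gamma^2$. Bernoulli's inequality gives $\gamma^2\ge1-8/\sqrt\kappa$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{afham} A.~Afham. Projected Riemannian gradient descent for the Bures--Wasserstein barycenter: dimension-independent linear convergence at unit step size. arXiv:2609.03762, 2026.

\bibitem{agueh} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43(2):904--924, 2011.

\bibitem{altschuler} J.~M. Altschuler, S.~Chewi, P.~Gerber, and A.~J. Stromme. Averaging on the Bures--Wasserstein manifold: dimension-free convergence of gradient descent. \emph{NeurIPS}, 2021. Revised version: arXiv:2106.08502.

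\bibitem{alvarez} P.~C. \'Alvarez-Esteban, E.~del Barrio, J.~A. Cuesta-Albertos, and C.~Matr\'an. A fixed-point approach to barycenters in Wasserstein space. \emph{J. Math. Anal. Appl.}, 441(2):744--762, 2016.

\bibitem{anderson} W.~N. Anderson, Jr. Shorted operators. \emph{SIAM J. Appl. Math.}, 20:520--525, 1971.

\bibitem{bbt} H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.}, 42(2):330--348, 2017.

\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{bjl2} R.~Bhatia, T.~Jain, and Y.~Lim. Strong convexity of sandwiched entropies and related optimization problems. \emph{Rev. Math. Phys.}, 30(9), 2018.

\bibitem{bjl} R.~Bhatia, T.~Jain, and Y.~Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.}, 37(2):165--191, 2019.

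\bibitem{chewi} S.~Chewi, T.~Maunu, P.~Rigollet, and A.~J. Stromme. Gradient descent algorithms for Bures--Wasserstein barycenters. \emph{COLT}, 2020.

\bibitem{liero} M.~Liero, A.~Mielke, and G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.}, 211:969--1117, 2018.

\bibitem{lfn} H.~Lu, R.~M. Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 28(1):333--354, 2018.

\bibitem{nguyen} N.-H. Nguyen, D.~Le, H.-P. Nguyen, T.~Pham, and N.~Ho. On barycenter computation: semi-unbalanced optimal transport-based method on Gaussians. arXiv:2410.08117, October 2024. Conference version: \emph{AISTATS}, PMLR 300:1171--1179, 2026. Theorem numbers and quoted formulas refer to the October 2024 version.

\bibitem{sra} S.~Sra. The $p$-Bures--Wasserstein distance via $3\times3$ block matrices (with application to $p$-Bures--Wasserstein barycenters). arXiv:2610.15889, 2026.

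\bibitem{yz1} J.~Yang and Y.~Zhang. Closed forms for Gaussian Kullback--Leibler unbalanced optimal transport without coupling entropy. arXiv:2605.02497, 2026.

\bibitem{yz2} J.~Yang and Y.~Zhang. Gaussian-restricted barycenters for KL-unbalanced optimal transport: variational theory and fixed-point convergence. arXiv:2609.02870, 2026.

\end{thebibliography}

\end{document}
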